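# Conflict Analysis with an Objective Cutoff Can Be Exponentially Stronger than Branch-and-Cut for Mixed Binary Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Cut-based conflict analysis for mixed binary programs eliminates continuous variables from a reason before rounding it. We introduce a learning rule, *merging*, that can keep them. It compares the infeasibility certificates of two sibling nodes and learns only from the part in which they differ.

We construct programs with $N$ binary variables on which depth-first search with merging, in a fixed variable order, proves the optimal bound to any tolerance with $O(N)$ learned constraints. Every branch-and-cut proof of that bound has size $2^{\Omega(N^{1/4})}$. The lower bound allows general split branching, branching on single continuous variables, and cuts from arbitrary disjunctions on the binaries, charged by their number of terms. It also allows graph-based and elimination-based conflict analysis. It assumes that cuts on continuous variables are derived without the objective cutoff, and the programs have coefficients of $O(N^{1/4})$ bits.

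We also prove that, in a suitable variable order, the same algorithm visits polynomially many nodes on every program of bounded treewidth in which all binary assignments are feasible.

## 1 Introduction

Mixed integer programming (MIP) solvers learn from infeasible subproblems in several ways. Graph-based conflict analysis (Achterberg, 2007) learns disjunctions of variable bounds. Dual-proof analysis (Witzig et al., 2021) stores aggregations of rows. Mexi et al. (2024) brought cut-based conflict analysis from pseudo-Boolean solving to MIP, and their method is now part of SCIP (Hojny et al., 2025). They showed that continuous variables can obstruct the reduction of a reason constraint, so their algorithm resolves these variables away before it rounds.

The theoretical case for cut-based conflict analysis is that cutting planes are exponentially stronger than resolution. A MIP solver, however, already has cutting planes, linear programming and branching. For MIP, the relevant question is whether learning can prove anything quickly that branch-and-cut cannot.

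Earlier results leave this open. The lower bounds of Dash (2010) and of Gläser and Pfetsch (2024) concern pure binary programs, where the usual conflict analyses are themselves sequences of split cuts. Basu et al. (2022, 2023) separate particular families of cuts from particular branching schemes. Dey and Pokutta (2014) show that refuting the negation of an inequality can take fewer rounds of cuts than deriving it.

The closest phenomenon is the example of Cook et al. (1990), in which split cuts never prove the optimal bound on a continuous objective; see also Bhardwaj and Narayanan (2026). That example has a branch-and-bound proof of constant size.

### 1.1 Questions Studied and Contributions

We ask whether conflict analysis can retain continuous variables, and how much it gains by doing so. The merging rule of Section 3 applies whenever both children of a branching on a binary variable are infeasible. It always produces one linear constraint that makes the parent's relaxation infeasible. Algorithm 1 combines it with depth-first search and uses neither restarts nor cut separators.

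Our main result compares this algorithm with the shortest possible branch-and-cut proof. The task is to prove that no solution has value at least $\gamma$.

**Theorem 1.** *For every sufficiently large $n$ there is a mixed binary maximization problem with $N=\Theta(n^4)$ binary variables, $2n+2$ continuous variables, $O(N)$ rows, integer data of $O(n)$ bits and optimal value $-1$, such that the following hold.*

*(a) For every rational $\gamma\in(-1,0]$, Algorithm 1 with the variable order of Section 5 proves the bound $\gamma$ in polynomial time. It learns fewer than $4N$ constraints and visits $O(N^2)$ nodes.*

*(b) For every $\gamma\in(-1,2^{n-2}]$, every branch-and-cut proof with learning (Definitions 1 and 2) of the bound $\gamma$ has size greater than $2^{n/5}$.*

The proofs in (b) may use the objective cutoff to prune nodes, tighten bounds, learn clauses and derive inequalities on the binaries. They may not use it as a row when deriving cuts on continuous variables. Some such restriction is necessary, because each merge is a lift-and-project cut for the relaxation with the cutoff. The theorem therefore also shows that a cutoff can shorten cutting plane proofs exponentially.

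Our second result shows that merging exploits structure in a broad class of programs. Suppose every binary assignment is feasible. If the variable order has width $w$ and height $h$, then Algorithm 1 learns at most $N(2^w+1)^h$ constraints (Theorem 2). Bounded treewidth then gives polynomially many nodes for a suitable order, although the algorithm never looks for components.

Several ingredients come from earlier work.

- Merging is an instance of the disjunctive principle of Balas (1979). What is new is the choice of multipliers and the resulting guarantees.
- Related ideas include joins of sibling branches in SMT solving (Bjørner et al., 2008) and learning from LP bounds in graphical models (Montalbano, 2023).
- Bodur et al. (2017) study the advantage of cutting before projecting.
- Bounds of the kind in Theorem 2 are classical for search with explicit decomposition (Dechter and Mateescu, 2007).
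- The lower bound uses the index gadget and spread sets from lifting theorems (Garg et al., 2020; Lovett et al., 2022), and a rectangle argument in the style of Impagliazzo and Williams (2010). Its main new step is Lemma 4.

### 1.2 Organization of This Paper

Section 2 defines the proof models, and Section 3 introduces merging. Section 4 proves Theorem 2. Sections 5 and 6 prove the two parts of Theorem 1, and Section 7 concludes.

## 2 Preliminaries and Notation

A *mixed binary program* (MBP) has the form

$$\max\{c(x,y)\;:\;s_j(x,y)\ge 0\ \ (j=1,\dots,R),\ \ x\in\{0,1\}^N,\ y\in\mathbb R^{d}\},$$

where $c$ and the *rows* $s_j$ are rational affine functions. The rows include $0\le x\le 1$ and finite bounds on $y$, so they define a polytope $P$. For a target $\gamma$, the *cutoff* is the row $s_0=c-\gamma\ge0$. To *prove the bound* $\gamma$ is to show that no feasible solution satisfies the cutoff.

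### 2.1 Branch-and-Cut Proofs

The following model extends that of Basu et al. (2023) by branching on continuous variables. All inequalities are rational.

**Definition 1 (Branch-and-cut proof).** A *branch-and-cut proof* is a rooted tree with a polytope $Q$ at each node and $P$ at the root. Each inner node performs one of two steps.

- **Branching.** Its two children add $\pi^\top x\le\pi_0$ and $\pi^\top x\ge\pi_0+1$ for integral $(\pi,\pi_0)$, or they add $y_i\le\theta$ and $y_i\ge\theta$.
- **Cutting.** Let $D_1,\dots,D_q\subseteq\mathbb R^N$ be polyhedra, called *terms*, that cover $\{0,1\}^N$. The only child adds an inequality valid for each set $Q\cap\{x\in D_\nu\}$.

At a leaf, no point of $Q$ satisfies the cutoff. The *size* is the number of nodes plus the total number of terms.

Chvátal–Gomory, mixed integer rounding (MIR) and lift-and-project cuts need two terms each. Coefficients are unrestricted, and a cut can be reused throughout its subtree.

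### 2.2 Graph-based and Elimination-based Learning

A *clause* is a disjunction of literals $x_i=e$ and of strict or non-strict bounds on continuous variables. It has at most one lower and one upper bound per variable. A point *falsifies* $x_i=e$ if it has $x_i=1-e$, and it falsifies a clause if it falsifies every literal.

**Definition 2 (Learning).** In a *branch-and-cut proof with learning*, nodes also store clauses, which their descendants inherit. The following steps are allowed as well, each with one child.

- **(E)** Add to $Q$ an inequality in $x$ alone that is valid for $Q\cap\{s_0\ge0\}$.
- **(G1)** Store a clause that no point of $Q\cap\{s_0\ge0\}$ falsifies.
- **(G2)** Store a clause implied by two stored clauses on $\{0,1\}^N\times\mathbb R^d$.
- **(G3)** Add to $Q$ a stored clause that has only binary literals or is a single non-strict bound.

Steps (G1)–(G3) express propagation, reduced cost fixing and graph-based conflict analysis. Globally valid deductions made anywhere in a search can be placed at the root in chronological order. Thus the model allows sharing between subtrees and restarts.

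It also covers the mixed binary reduction of Mexi et al. (2024, Algorithm 3) with their cMIR rule. That algorithm resolves the non-relaxable continuous variables of a reason, and rounding discards the relaxable ones. A reduced reason is therefore obtained by a step (E) and a split cut. Resolvents are nonnegative combinations of reduced reasons, rows and the cutoff, so their use in propagation is covered by (G1).

The model excludes cuts on continuous variables derived directly from the cutoff. In particular, it excludes the optional coefficient tightening of a learned constraint that contains continuous variables and aggregates the cutoff. It also excludes branching on linear forms in several continuous variables, dual or symmetry reductions, and new variables.

## 3 Conflict Analysis by Merging

A small example shows what elimination loses.

**Example 1.** Maximize $-\sum_i y_i$ subject to $y_i\ge 2x_i-1$, $y_i\ge1-2x_i$ and $0\le y_i\le1$, with $\gamma=-N+\frac12$.

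Every $x\in[0,1]^N$ with a coordinate equal to $\frac12$ extends to a point of $P$ satisfying the cutoff. This includes the midpoint of any two distinct binary vectors. Hence an inequality obtained by eliminating $y$ from these rows and the cutoff excludes at most one binary vector, and $2^N$ such inequalities are needed. This is essentially the example of Dadush and Tiwari (2020).

Now fix $x_1,\dots,x_{N-1}$ and consider the two values of $x_N$. The two proofs of infeasibility differ only in how they obtain $y_N\ge1$. This inequality is the useful one to learn, and $N$ inequalities of its kind prove the bound.

### 3.1 The Merging Rule

Let a node $\rho$ fix $x_i=\rho_i$ for $i<r$, and let $\rho0,\rho1$ be its children under branching on $x_r$. For $e\in\{0,1\}$, we read $|x_i-e|$ as the affine function $x_i$ or $1-x_i$. Put $\Delta_i=|x_i-\rho_i|$.

By Farkas' lemma, the relaxation at $\rho$, including the cutoff, is infeasible exactly when there is an identity

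$$\sum_j\lambda_js_j=-\delta+\sum_{i<r}\mu_i\Delta_i,\qquad \lambda\ge0,\quad\delta>0,\quad\mu\in\mathbb R^{r-1}.$$

We call $(\lambda,\delta,\mu)$ a *certificate*. It is *irreducible* if its support is a minimal infeasible set of rows at $\rho$.

**Definition 3 (Merge).** Let $(\lambda^e,\delta^e,\mu^e)$ be a certificate for $\rho e$, for $e=0,1$. Set

$$\lambda_j=\min\{\lambda^0_j,\lambda^1_j\},\qquad\delta=\min\{\delta^0,\delta^1\},\qquad\mu_i=\max\{\mu_i^0,\mu_i^1\}\quad(i<r).$$

The *merge* with *pivot* $x_r$ is the row

$$s:=-\delta+\sum_{i<r}\mu_i\Delta_i-\sum_j\lambda_js_j\ \ge 0. \tag{1}$$

**Proposition 1.** *The merge is a lift-and-project cut for the current rows and the cutoff. Adding it makes the relaxation at $\rho$ infeasible. If $\lambda_0^0=\lambda_0^1$, its derivation does not use the cutoff.*

*Proof.* Substituting the certificate for $\rho e$ into (1) gives

$$s=\sum_j(\lambda_j^e-\lambda_j)s_j+(\delta^e-\delta)+\sum_{i<r}(\mu_i-\mu_i^e)\Delta_i-\mu_r^e|x_r-e|. \tag{2}$$

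The right-hand side is nonnegative at every point that satisfies the rows and has $x_r=e$. The cutoff is absent from it if $\lambda_0^0=\lambda_0^1$. Finally, (1) says that $\lambda$, together with multiplier $1$ on $s$, is a certificate for $\rho$. ∎

Adding $\sum_j\lambda_js_j$ to (1) gives the pure binary inequality $\sum_i\mu_i\Delta_i\ge\delta$. Merging omits this addition. The learned row can then be combined with other rows at other nodes.

### 3.2 The Search Algorithm

Write $\mathrm{LP}(\rho)$ for the relaxation at $\rho$ consisting of the original rows, the cutoff and the learned rows whose pivots are not fixed at $\rho$. When it is infeasible, choose its certificate as follows.

1. If it is feasible without the cutoff, take $\lambda_0=1$ and the lexicographically smallest optimal dual solution for maximizing $c$. Then $\delta$ is $\gamma$ minus the optimal value.
2. Otherwise take any irreducible certificate, scaled so that its first nonzero multiplier is $1$.

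The first choice is also irreducible. It is a vertex of the dual polyhedron, so its rows other than $s_0$ have independent linear parts in the unfixed variables.

**Algorithm 1: Search with merging.** Call $\mathrm{Search}(\varnothing)$. For a node $\rho$ fixing $x_1,\dots,x_{r-1}$, the procedure $\mathrm{Search}(\rho)$ is:

1. If $\mathrm{LP}(\rho)$ is infeasible, return.
2. If $r=N+1$, output a solution of $\mathrm{LP}(\rho)$ and stop.
3. Call $\mathrm{Search}(\rho0)$ and then $\mathrm{Search}(\rho1)$.
4. If $\mathrm{LP}(\rho)$ is now infeasible, return.
5. Compute certificates for the current $\mathrm{LP}(\rho0)$ and $\mathrm{LP}(\rho1)$. If their supports meet, scale the second so that they agree on the first common row. Learn their merge and return.

**Proposition 2.** *Algorithm 1 finds a solution of value at least $\gamma$ or proves the bound $\gamma$. If it learns $T$ rows, it visits at most $2N(T+1)+1$ nodes.*

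*Proof.* By Proposition 1, learned rows preserve all feasible solutions that satisfy the cutoff, and $\mathrm{LP}(\rho)$ is infeasible whenever $\mathrm{Search}(\rho)$ returns. This gives correctness.

An inner node is feasible on entry. If its call returns, a merge must therefore have occurred in its subtree. Each merge lies in the subtrees of at most $N$ inner nodes, and at most $N$ inner nodes never return. ∎

## 4 Merging on Structured Programs

Call two variables adjacent if they share an original row; the objective is ignored. Let $\Gamma_r$ be the connected component of $x_r$ after deleting $x_1,\dots,x_{r-1}$. Let $W_r$ be the set of deleted variables adjacent to $\Gamma_r$.

Any two sets $\Gamma_r$ are nested or disjoint. The *height* $h$ of the order is the number of sets in a longest chain, and its *width* is $w=\max_r|W_r|$. Example 1 has $w=0$ and $h=1$.

**Theorem 2.** *Suppose every $x\in\{0,1\}^N$ extends to a feasible solution. Then, for every $\gamma$, Algorithm 1 learns at most $N(2^w+1)^h$ rows.*

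*Proof.* We first show by induction over the run that every row learned with pivot $x_r$ is valid without the cutoff and involves only $\Gamma_r\cup W_r$.

Consider a merge at $\rho$ with pivot $x_r$. By the assumption and the induction hypothesis, both children are feasible without the cutoff. Both certificates thus have $\lambda_0=1$, and Proposition 1 gives validity.

Call a row *inner* if it is an original row meeting $\Gamma_r$, or a learned row with pivot in $\Gamma_r$. Inner rows involve only $\Gamma_r\cup W_r$. Apart from the cutoff, the other rows of $\mathrm{LP}(\rho)$ involve no variable of $\Gamma_r$. For a learned row with pivot $x_{r'}\notin\Gamma_r$ and $r'>r$, this holds because $\Gamma_{r'}$ neither meets nor is adjacent to $\Gamma_r$.

Maximizing $c$ therefore splits into an inner and an outer linear program. The outer one is the same at $\rho$ and at both children. The lexicographically smallest dual solutions split accordingly, so $\lambda^0$ and $\lambda^1$ agree on all outer rows. It follows that $\mu_i^0=\mu_i^1$ for every fixed $x_i\notin W_r$. By (2), the merge involves only $\Gamma_r\cup W_r$. This completes the induction.

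Next we count merges. Let $\alpha$ be the restriction of $\rho$ to $W_r$. Let $f(\alpha)$, $f_0(\alpha)$ and $f_1(\alpha)$ be the current inner optimal values at the parent and its children. After the merge, the parent has a certificate with $\lambda_0=1$ and $\delta=\min\{\delta^0,\delta^1\}$. Hence

$$f(\alpha)\le\max\{f_0(\alpha),f_1(\alpha)\}. \tag{3}$$

The left side never increases. The right side changes only when a row with pivot in $\Gamma_r\setminus\{x_r\}$ is learned. While (3) holds, no further merge with the same $r$ and $\alpha$ occurs, because infeasibility of both children implies infeasibility of the parent.

Let $T_r$ count the merges with pivot in $\Gamma_r$, and let $T_r'$ count those with pivot in $\Gamma_r\setminus\{x_r\}$. We have shown $T_r-T_r'\le2^w(1+T_r')$, that is,

$$1+T_r\le(2^w+1)(1+T_r').$$

Here $T_r'$ is the sum of $T_{r'}$ over the maximal sets $\Gamma_{r'}\subsetneq\Gamma_r$. Induction gives $1+T_r\le N_r(2^w+1)^{h_r}$, where $N_r$ is the number of binaries in $\Gamma_r$ and $h_r$ is the longest chain length within it. Summing over the maximal sets proves the theorem. ∎

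**Corollary 1.** *Under the same assumption, join two binaries if they are adjacent or connected by a path of continuous variables. If this graph has treewidth $k\ge1$, then Algorithm 1 visits $N^{O(k^2)}$ nodes for some variable order.*

*Proof.* The graph has a rooted tree decomposition of width at most $3k+2$ and depth $O(\log N)$ (Bodlaender, 1988). Order the binaries by the depth of their highest bags. Then $W_r$ lies in the highest bag of $x_r$, and the highest bags of all binaries in $\Gamma_r$ lie in its subtree. Thus $w=O(k)$ and $h=O(k\log N)$. ∎

These results bound the number of nodes. We make no claim about coefficient growth in this generality.

## 5 A Family on Which Merging Is Fast

Let $M=2^n$, and let $m$ be the least power of two with $m\ge n^3$. Identify $[m]$ with $\{0,1\}^{\log_2m}$.

The program describes two wires passing through $n$ switches. Stage $j$ has binary *pointer bits* $u_j\in[m]$ and binary *table bits* $v_{j,p}$ for $p\in[m]$. We write $x=(u,v)$, so $N=n(m+\log_2m)$. The switch at stage $j$ exchanges the wires exactly when

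$$z_j(u,v):=v_{j,u_j}$$

equals $1$. The continuous variables are $y_{j,b}\in[0,M^2]$ for $0\le j\le n$ and $b\in\{0,1\}$. Write $t=y_{0,0}$ and $o=y_{0,1}$. We maximize $t-o$ subject to

$$y_{j,b}-y_{j-1,b\oplus e}+2M\big(\|u_j-p\|_1+|v_{j,p}-e|\big)\ge0 \tag{4}$$

for all $j\in[n]$, $p\in[m]$ and $b,e\in\{0,1\}$, and

$$o-y_{n,1}\ge1. \tag{5}$$

Call $z\in\{0,1\}^n$ *even* or *odd* according to the parity of its sum. If $z(u,v)$ is even, (4) implies $y_{n,1}\ge o$, contradicting (5). If it is odd, (4) implies $y_{n,1}\ge t$, so $t-o\le-1$. Routing $t=0$ and $o=1$ through an odd setting attains this value.

Order the stages from $n$ down to $1$. Within each stage, put the pointer bits before the table bits.

*Proof of Theorem 1(a).* We show by induction that every learned row has the form

$$y_{j,b}-o-\gamma+2M\sum_{i\le|\alpha|}|u_{j,i}-\alpha_i|\ge0, \tag{6}$$

where $\alpha$ is a possibly empty prefix of a pointer. Its pivot is the next pointer bit, or $v_{j,\alpha}$ if $\alpha$ is complete.

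*Certificates are cycles.* Take an irreducible certificate at some node and set all unfixed binaries to $\frac12$. Its rows become an infeasible system of difference constraints, with an extra vertex representing zero in the bounds on $y$. View $y'\ge y+\ell$ as an arc from $y$ to $y'$ of length $\ell$. There is a simple cycle of positive length.

Only the arc (5) has positive length, namely $1$. An upper bound on $y$, or a row with a nonzero big-$M$ term, has length at most $-M$. The cycle thus uses (5), avoids the extra vertex, and uses only rows whose binaries are fixed with big-$M$ term zero. Call such rows *active*. The cycle is infeasible at the node by itself, so it is the whole support. All its multipliers are $1$.

*The form of a merge.* Consider a merge at $\rho$ with pivot in stage $j$. Both child cycles must involve the pivot, since $\mathrm{LP}(\rho)$ is feasible. Each $y_{j',b'}$ with $j'>j$ has exactly one active incoming arc of type (4). Trace a child cycle backwards from $y_{n,1}$. It cannot return to $o$ through a row (6) of a stage $j'>j$, as it would then avoid the pivot. Hence both cycles follow the same path back to some $y_{j,b}$. There are two cases.

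- If the pivot is a pointer bit, no row (4) of stage $j$ is active. Each cycle enters $y_{j,b}$ by a row (6) whose prefix ends at the pivot.
- If the pivot is a table bit, it is $v_{j,p}$ for the fixed pointer $p$. The cycles enter $y_{j,b}$ by rows (4) from different wires of stage $j-1$. Each of these wires is $o$ itself, or is entered from $o$ by the cutoff or by a row (6) with empty prefix.

In both cases the common rows are exactly (5) and the path from $y_{j,b}$ to $y_{n,1}$. Their sum is $o-y_{j,b}-1$ plus the big-$M$ terms of the stages above $j$.

Each cycle has length $1+\gamma$, except that one has length $1$ in the second case with $j=1$. Thus $\delta=1+\gamma$. Apart from the pivot, the remaining rows of either cycle contribute coefficient $2M$ for each fixed pointer bit of stage $j$, and nothing else. Substitution into (1) gives (6).

No row (6) is learned twice, since an earlier copy would make $\mathrm{LP}(\rho)$ infeasible. There are $2n(2m-1)<4N$ such rows. Proposition 2 bounds the number of nodes, and all linear programs have polynomial encoding length. ∎

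## 6 The Lower Bound for Branch-and-Cut

Throughout this section, $n$ is sufficiently large. We first reduce to proofs that only branch on binaries and cut. We then construct fractional points of large objective value that survive every short proof of this kind.

### 6.1 Removing Continuous Branching and Learning

For $g\in[M,M^2-M]$, let

$$Y_g=\{(x,y):o=g,\ |y_{j,b}-g|\le M\text{ for all }j,b\}.$$

**Lemma 1.** *Suppose the bound $\gamma$ has a proof with learning of size at most $2^{n/5}$. Then, for some $g$, it has a proof from $P\cap Y_g$ of size at most $4\cdot2^{n/5}$ that uses neither learning nor continuous branching.*

*Proof.* The branchings and clauses mention at most $(4n+4)2^{n/5}$ thresholds for continuous variables. The intervals of radius $M$ around them have total length less than $M^2-2M$. Choose a rational $g$ outside these intervals. Each continuous bound in a branching or clause is then true throughout $Y_g$ or false throughout $Y_g$.

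Intersect every node with $Y_g$. At a continuous branching, keep only the child whose bound is true. Discard clauses with a true continuous literal. For each remaining clause $C$, we maintain the row $L_C(x)\ge1$, where $L_C$ is the sum of its binary literals. The learning steps are replaced as follows.

- For (E), scale the inequality to integer coefficients and branch on it. The violating child is a leaf.
- For (G1), branch on $L_C\le0$ or $L_C\ge1$. The first child is a leaf.
- For (G2), derive $L_C\ge1$ as a cut. Use the term $L_C\ge1$ and a term $L_{C'}\le0$ for each retained premise $C'$. These cover $\{0,1\}^N$.
- Step (G3) is redundant. A false continuous unit clause has already contributed the row $0\ge1$.

Each resulting polytope is contained in the original one, so all cuts and leaves remain valid. The size grows by a factor of at most four. ∎

### 6.2 A Normal Form for Cuts

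**Lemma 2.** *Let $\beta^\top y\le A(x)$, with $A$ affine, be a cut for a nonempty polytope $Q$ from $q$ terms. There are affine functions $A_1,\dots,A_q$ such that every inequality $\beta^\top y\le A_\nu(x)$ is valid for $Q$, and $\min_\nu A_\nu\le A$ on $\{0,1\}^N$.*

*Proof.* Suppose $Q$ meets $\{x\in D_\nu\}$. Farkas' lemma writes $A(x)-\beta^\top y$ as an affine function nonnegative on $Q$ plus an affine function $\phi(x)$ nonnegative on $D_\nu$. Take $A_\nu=A-\phi$.

Otherwise there is an affine $\phi(x)$ with $\phi\ge0$ on $D_\nu$ and $\phi\le-1$ on $Q$. Since $Q$ is bounded, $A_\nu=A-\kappa\phi$ gives a valid inequality for large $\kappa$.

In both cases $A_\nu\le A$ on $D_\nu$. ∎

### 6.3 Spread Sets of Pointers

Put $\omega=\lfloor n/2\rfloor-1$. A nonempty set $F\subseteq[m]^n$ is *spread* if there is a set $I$ of at most $\omega$ coordinates such that:

- all members of $F$ agree on $I$;
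- for every $J$ disjoint from $I$, each pattern on $J$ occurs in at most a $(2/m)^{|J|}$ fraction of $F$.

A table $v$ is *good* for $F$ if $\{z(u,v):u\in F\}$ is a subcube of $\{0,1\}^n$ with at most $\omega$ fixed coordinates.

We use the following inequality of Janson (1990). Let $\mathcal R$ be a random subset of a finite set, with elements chosen independently, and let $E_1,E_2,\dots$ be finitely many nonempty subsets. Put $\xi=\sum_a\Pr[E_a\subseteq\mathcal R]$. Let $\Xi$ be the sum of $\Pr[E_a\cup E_b\subseteq\mathcal R]$ over all ordered intersecting pairs, including $a=b$. Then $\mathcal R$ contains no $E_a$ with probability at most $\exp(-\xi^2/(2\Xi))$.

**Lemma 3.** *Let $U\subseteq[m]^n$.*

*(a) If $|U|\ge2^{-\omega}m^n$, then $U$ contains a spread set.*

*(b) Let $f:U\to\mathbb R$. Call $u\in U$* covered *for $f$ if it belongs to a spread set $F\subseteq U$ and maximizes $f$ on $F$. Fewer than $2^{-\omega}m^n$ elements are uncovered.*

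*(c) A uniformly random table is good for a given spread set with probability at least $1-2^ne^{-m/(16n)}$.*

*Proof.* (a) Choose an inclusion-maximal $I$ on which some pattern occurs in at least a $(2/m)^{|I|}$ fraction of $U$. Let $F$ consist of the elements with that pattern. Maximality gives the condition on $J$. Moreover,

$$(2/m)^{|I|}2^{-\omega}m^n\le|F|\le m^{n-|I|},$$

so $|I|\le\omega$.

(b) Otherwise the uncovered elements contain a spread set by (a). A maximizer of $f$ on this set is covered, a contradiction.

(c) Fix a pattern $\zeta$ on $[n]\setminus I$. Apply Janson's inequality with

$$\mathcal R=\{(j,p):j\notin I,\ v_{j,p}=\zeta_j\},\qquad E_u=\{(j,u_j):j\notin I\}\quad(u\in F).$$

Let $X$ count the coordinates outside $I$ on which two independent uniform elements of $F$ agree. Expanding $2^X$ as a sum over sets of agreeing coordinates gives $\mathbb E[2^X]\le(1+2/m)^n$. Therefore

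$$\frac{\Xi}{\xi^2}=\mathbb E\big[2^X\mathbf 1_{X\ge1}\big]\le2\,\mathbb E[2^X-1]\le\frac{8n}m.$$

So $\zeta$ is missed with probability at most $e^{-m/(16n)}$. Take a union bound over $\zeta$, and note that $z(u,v)$ is constant on the coordinates in $I$. ∎

### 6.4 The Effect of One Cut

Fix $g$ and a table $v$. Abbreviate $z(u,v)$ to $z(u)$ and $A(u,v)$ to $A(u)$. Write $z^i$ for $z$ with bit $i$ flipped, and $z^{ik}$ for $z$ with bits $i$ and $k$ flipped.

Let $\chi_j(z)=z_1\oplus\dots\oplus z_j$, with $\chi_0=0$. For $|\tau|\le2$, define the point $\mathbf p(u,\tau)$ by

$$x=(u,v),\qquad y_{j,b}=g+\frac{\tau M}2\,\mathbf 1\big[b=\chi_j(z(u))\big].$$

It lies in $Y_g$ and satisfies all original rows except possibly (5). If $z(u)$ is even, it violates (5) by $1$. If $z(u)$ is odd and $\tau=-1$, it has $o-y_{n,1}=M/2$. A small weight on a point of the second kind thus repairs a point of the first kind.

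Set $\eta=4/M$. For $U\subseteq[m]^n$ and $1\le\sigma\le2$, let $K(U,\sigma)$ be the convex hull of all points

$$\frac{\mathbf p(u,\pm\sigma)+\eta\,\mathbf p(u',-1)}{1+\eta}, \tag{7}$$

where $u,u'\in U$, $z(u)$ is even, and $z(u')=z(u)^i$ for some $i$.

These points have $o-y_{n,1}=2/(1+\eta)\ge1$, so $K(U,\sigma)\subseteq P\cap Y_g$. The set is monotone in both $U$ and $\sigma$. With the plus sign, the objective value of (7) is

$$\frac{\sigma-\eta}{1+\eta}\cdot\frac M2\ \ge\ \frac M4. \tag{8}$$

The next lemma shows that, after discarding few pointers, a cut reduces $\sigma$ by only $3\eta$.

**Lemma 4.** *Let $K(U,\sigma)\subseteq Q$ and $\sigma'=\sigma-3\eta\ge1$. Let $\beta^\top y\le A(x)$ be a cut for $Q$, with $A_1,\dots,A_q$ as in Lemma 2. Suppose every $u\in U'\subseteq U$ is covered in $U$ for each $A_\nu$, by a spread set for which $v$ is good. Then the cut is valid for $K(U',\sigma')$.*

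*Proof.* Subtract the constant $g\sum_{j,b}\beta_{j,b}$ from both sides of all these inequalities, keeping the names $A$ and $A_\nu$. Define

$$B(z)=\frac M2\sum_{j=0}^n\beta_{j,\chi_j(z)}.$$

With $z=z(u)$, the cut holds at both points (7) exactly when

$$\sigma|B(z)|\le A(u)+\eta\big(A(u')+B(z^i)\big). \tag{9}$$

The same equivalence holds for each $A_\nu$.

For $i<k$, the prefix parities of $z^k$ and $z^i$ differ exactly at the stages $i\le j<k$. So do those of $z$ and $z^{ik}$. At these stages, $z^k$ has the parities of $z$, and $z^i$ has those of $z^{ik}$. Hence, for all $i\ne k$,

$$|B(z^k)-B(z^i)|=|B(z)-B(z^{ik})|. \tag{10}$$

For each $u\in U'$, choose $\nu$ with $A_\nu(u)\le A(u)$. Let $Z(u)$ be the image under $z(\cdot)$ of the spread set covering $u$ for $A_\nu$. It is a subcube that contains $z(u)$ and has at most $\omega$ fixed coordinates. Each of its points equals $z(\tilde u)$ for some $\tilde u\in U$ with $A_\nu(\tilde u)\le A(u)$. Define

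$$a(z)=\min\{A(u):u\in U',\ z\in Z(u)\},$$

with $\min\varnothing=+\infty$. When $a(z)$ is finite, let $Z_z$ be the subcube of a minimizer. Then

$$a(\tilde z)\le a(z)\qquad\text{for all }\tilde z\in Z_z. \tag{11}$$

Suppose also that $z$ is even and coordinate $k$ is free in $Z_z$. Both $z$ and $z^k$ then have preimages in $U$ at which the same function $A_\nu$ is at most $a(z)$. The inequality for $A_\nu$ is valid on $K(U,\sigma)$, so (9) gives

$$\sigma|B(z)|\le a(z)+\eta\big(a(z)+B(z^k)\big). \tag{12}$$

Since $a(z(u))\le A(u)$ on $U'$, it suffices to show that

$$V(z,i):=\sigma'|B(z)|-a(z)-\eta\big(a(z^i)+B(z^i)\big)\le0$$

for all even $z$ and all $i$. Suppose not, and let $(z,i)$ maximize $V$. Then $a(z)$ and $a(z^i)$ are finite. As $2\omega+1<n$, some $k\ne i$ is free in both $Z_z$ and $Z_{z^i}$.

The vector $z^{ik}$ is even, and flipping its bit $k$ gives $z^i$. The last terms of $V(z^{ik},k)$ and $V(z,i)$ are therefore equal. By (11) and maximality,

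$$\sigma'|B(z^{ik})|-a(z^i)\ \le\ \sigma'|B(z^{ik})|-a(z^{ik})\ \le\ \sigma'|B(z)|-a(z).$$

Using $1\le\sigma'\le2$, we obtain

$$|B(z^{ik})|\le a(z^i)-a(z)+2|B(z)|.$$

Together with (10), this yields

$$a(z)+B(z^k)\le a(z^i)+B(z^i)+3|B(z)|.$$

Substituting into (12) gives $V(z,i)\le0$, a contradiction. ∎

### 6.5 Proof of the Lower Bound

*Proof of Theorem 1(b).* Suppose there is a proof of size at most $2^{n/5}$. Lemma 1 gives a proof from $P\cap Y_g$ of size $S\le4\cdot2^{n/5}$ that only cuts and branches on binaries. Make every empty node a leaf, and fix the functions $A_\nu$ of Lemma 2 for every cut.

An affine function of $x=(u,v)$ is the sum of a function of $u$ and a function of $v$. The order it induces on pointer vectors therefore does not depend on $v$. This allows us to carry out the first two steps before choosing the table.

*Step 1: Distribute pointers among the leaves.* Put $H=\lfloor m^n/S\rfloor$. Assign to the root any set containing $H$ pointer vectors per leaf. A cutting node passes its set to its child. At a branching on $\pi^\top x$, sort the set increasingly by this function. Give the child with $\pi^\top x\le\pi_0$ an initial segment containing $H$ vectors per leaf of its subtree, and give the rest to the other child.

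For every table $v$, either all vectors of the first child satisfy its branching inequality, or all vectors of the second child satisfy theirs. Indeed, if a vector in the initial segment has $\pi^\top(u,v)\ge\pi_0+1$, then so does every later vector. Descending from the root, we find for every $v$ a leaf whose $H$ vectors satisfy all branching inequalities on its path.

*Step 2: Discard uncovered pointers.* For each leaf, let $U_0$ be its set, and let $T$ be the number of cuts on its path. For $\ell=1,\dots,T$, let $U_\ell$ consist of the elements of $U_{\ell-1}$ that are covered in $U_{\ell-1}$ for all functions $A_\nu$ of the $\ell$-th cut. Record one covering spread set for each such element and function.

There are at most $S$ terms in total. Lemma 3(b) and $S^2=o(2^\omega)$ give

$$|U_T|\ge H-S\,2^{-\omega}m^n\ge2^{-\omega}m^n.$$

By Lemma 3(a), we can also record a spread subset of $U_T$.

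*Step 3: Choose the table.* We have recorded at most $S(Sm^n+1)=2^{O(n\log n)}$ spread sets. By Lemma 3(c), a random table fails for any one of them with probability at most $2^ne^{-n^2/16}$. Hence some table $v$ is good for all of them. Fix it, and take the leaf supplied by Step 1.

*Step 4: Follow the path.* Put $\sigma_\ell=2-3\eta\ell$. Since $3\eta S=12S/M\le1$, every $\sigma_\ell$ is at least $1$. The set $K(U_0,2)$ lies in the root polytope and satisfies every branching inequality on the path. By Lemma 4, the $\ell$-th cut is valid for $K(U_\ell,\sigma_\ell)$. These sets are nested, so induction shows that the leaf contains $K(U_T,\sigma_T)$.

The image of $U_T$ under $z(\cdot)$ contains a subcube of positive dimension, and hence an even vector and one of its neighbours. By (8), the leaf contains a point of value at least $M/4\ge\gamma$. This point satisfies the cutoff, a contradiction. ∎

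**Remark 1.** The separation needs continuous variables in the objective. If $c$ depends only on $x$, one split branching imposes the cutoff and leaves the other child pruned. By Proposition 1, branch-and-cut can then reproduce each merge with one cut.

## 7 Conclusion

Merging learns a valid linear constraint from two infeasible siblings without first eliminating their continuous variables. When the cutoff cancels between the two certificates, the rule separates independent parts of a program, which gives Theorem 2. When the cutoff does not cancel, the rule can be exponentially stronger than branch-and-cut with graph-based and elimination-based learning, in the model of Section 2.

Two questions remain open. First, the lower bound relies on an exponentially large big-$M$ constant, since each cut may move the surviving points by a relative amount of order $1/M$. We do not know whether the separation persists with polynomially bounded data and inverse polynomial feasibility and optimality tolerances. Second, we have not tested merging computationally. Given the certificates, it takes a linear number of arithmetic operations, but the density and numerical quality of the learned rows on practical instances are unknown.
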